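\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cond}{\stackrel{\mathcal D}{\to}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
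\title{Beyond Groupwise Sphericity: The Efficiency Bound\\ for Large Panels with Unrestricted Error Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted least squares is efficient in Gaussian regression panels with groupwise spherical errors. We determine how much precision can be regained when this model fails and nothing is known about the form of the dependence. The cross-section is proportional to the number of periods. The errors may be non-Gaussian and dependent across both units and time, without sparsity, stationarity or separability, so their covariance cannot be estimated. The slope nevertheless has an exact efficiency bound, given by the free Fisher information of the limiting spectrum of the error matrix. An explicit estimator attains the bound adaptively and has valid standard errors. For serially independent errors with a nondegenerate population spectrum, the bound lies strictly between weighted and generalized least squares. A spectral-norm deviation of small size $\Delta$ from groupwise sphericity then allows a relative gain of at most $(1+O(\Delta))\Delta^4/c$, where $c$ is the aspect ratio of the panel.
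\end{abstract}

\section{Introduction}

Panel regressions are often fitted as if the errors were uncorrelated, with one variance for each of a few known groups. \citet{TDK} call this model \emph{groupwise sphericity}. They test whether a large panel deviates from it by more than a tolerance $\Delta$ in spectral norm, and they motivate the tolerance as an acceptable loss of efficiency. Behind such a test lies a more basic question: how much better could the regression be estimated if the model were abandoned?

We answer this question for the fixed effects panel
\begin{align}\label{e:model}
Y=\gamma 1_n^\top+X[\beta]+D^{1/2}W\in\R^{p\times n},\qquad X[\beta]:=\sum_{a=1}^k\beta_aX_a,
\end{align}
with $p$ units, $n$ periods and $p/n\to c\in(0,\infty)$. The intercepts $\gamma\in\R^p$ absorb the time averages of the regressors, so we take $X_a1_n=0$. The unknown matrix $D=\diag(\sigma_1^2I_{\ell_1},\dots,\sigma_L^2I_{\ell_L})$ contains the average error variances of $L$ known groups. Write $\ip AB=\tr(A^\top B)$ and
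\[
\Gamma=\bigl(\ip{X_a}{D^{-1}X_b}\bigr)_{a,b=1}^k .
\]
If the entries of $W$ are uncorrelated with unit variance, groupwise weighted least squares (WLS) has covariance $\Gamma^{-1}$.

If the covariance of $W$ were known, the benchmark would be generalized least squares (GLS). This benchmark is not informative here. Even with independent periods, the sample covariance matrix is inconsistent. With dependent periods, $W$ is a single draw of an $np$-dimensional vector with an unknown $np\times np$ covariance matrix.

The answer turns out to depend only on the limiting spectral distribution $F$ of $WW^\top/n$. With $\rho$ the density of $F$ on $(0,\infty)$, the best attainable covariance is $\Gamma^{-1}/\cI(F)$, where
\begin{align}\label{e:formula}
\cI(F)=(1-c)^2\int_0^\infty\frac{\rho(x)}{x}\,dx+\frac{4\pi^2c^2}{3}\int_0^\infty x\rho(x)^3\,dx
\end{align}
and the first term is omitted if $c=1$. Up to normalization, this is the free Fisher information of $F$. The lower bound applies even to estimators that know the law of $W$ up to a rotation of its rows and a rotation of its columns. The estimator that attains it knows nothing about this law.

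We make three contributions. First, we prove this efficiency bound for arbitrary fixed regressors and for all sub-Gaussian error laws with a bounded log-density Hessian and a limiting spectrum. Second, we construct an estimator that attains it and has valid standard errors, which never exceed the robust standard errors of WLS. Third, for serially independent errors we show that the GLS bound is unattainable unless WLS already attains it, and we express the attainable gain in terms of $\Delta$.

After a discussion of related work, Section \ref{s:main} presents the estimator and the theory. Section \ref{s:proofs} contains the proofs. The appendix derives \eqref{e:formula} and states the known results that we use.

\subsection{Related literature}

Feasible GLS for panels goes back to \citet{Zellner} and \citet{Parks}. \citet{BK} documented its failure when $p$ is comparable to $n$ and recommended least squares with corrected standard errors. Later work recovers or approaches the GLS bound in large panels by imposing structure: sparsity and banding \citep{BCL}, a sparse precision matrix \citep{TCM}, or a factor model \citep{AZ}. We know of no published efficiency bound for unstructured dependence in the proportional regime.

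Our result is a matrix counterpart of adaptive estimation with i.i.d.\ errors of unknown density \citep{Stone,Bickel}. Combining a growing number of polynomial moment conditions is an idea of \citet{Newey}, and our choice of weights is a form of score matching \citep{Hyv}.

Free Fisher information is due to \citet{Voi93,Voi98}, and its rectangular version to \citet{BG}. For invariant ensembles with convex potentials, \citet{Jekel} shows that it is the limit of classical Fisher information. The mixtures that occur here need not be log-concave. Spectral preprocessing for invariant noise is used in principal component analysis by \citet{BCMS}. For independent periods, our optimal weight function is the precision matrix shrinker of \citet{LP}. In that setting, \citet{DLY} obtain limits of individual eigenvector overlaps under regularity conditions on the spectrum. Theorem \ref{t:score} is an averaged statement of this kind, which needs neither independence nor such conditions.

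\section{Quantifying the attainable efficiency}\label{s:main}

We describe the estimator, state the bound, and then return to the spectral-norm measure of sphericity. Throughout, $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ denote the spectral, Frobenius and Euclidean norms. We write $\Phi=I_n-1_n1_n^\top/n$, and $P_i$ is the coordinate projection onto group $i$.

\subsection{Methodology}

Suppose for a moment that $D=I_p$, and put $Z=W\Phi$ and $S=ZZ^\top/n$. Least squares rests on the moment condition $\E\ip{X_a}{Z}=0$. If the periods of either the errors or the regressors are exchangeable, then also
\[
\E\ip{X_a}{f(S)Z}=0\qquad\text{for every polynomial }f.
\]
Indeed, $S$ does not depend on the order of the periods, and $X_a1_n=0$.

Unlike in classical feasible GLS, the dependence of the weight $f(S)$ on the slope contributes to the Jacobian at first order. When the regressors are not aligned with the eigenvectors of $S$, the normalized Jacobian and variance of this moment condition converge to
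\begin{align}\label{e:JV}
\cJ(f)=\iint\frac{xf(x)-yf(y)}{x-y}\,dF(x)\,d\underline F(y),\qquad \cV(f)=\int xf(x)^2\,dF(x).
\end{align}
Here $\underline F=(1-c)\delta_0+cF$ is the limiting spectral distribution of $W^\top W/n$, and the quotient is a derivative on the diagonal. The largest information $\cJ(f)^2/\cV(f)$ available in this way is
\begin{align}\label{e:I}
\cI(F):=\sup_{f\text{ polynomial}}\{2\cJ(f)-\cV(f)\}.
\end{align}
We take \eqref{e:I} as the definition. It agrees with \eqref{e:formula} whenever it is finite (Proposition \ref{p:formula}). Algorithm \ref{alg} solves an empirical version of \eqref{e:I}, which also accounts for any alignment of the regressors with $S$. We use $K=\lceil\sqrt{\log n}\rceil$ and $\lambda=1/\log n$. The choice $K=0$ would give WLS.

\begin{algorithm}[h]
\caption{Efficient estimation of the slope}\label{alg}
\begin{algorithmic}[1]
\Require Data $Y,X_1,\dots,X_k$, the groups, degree $K$, penalty $\lambda>0$
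\State Compute the least squares estimator $\tilde\beta$ and the residuals $\hat E=(Y-X[\tilde\beta])\Phi$
\State Form $\hat D$ from $\hat\sigma_i^2=\|P_i\hat E\|_F^2/(n\ell_i)$
\State Set $\hat X_a=\hat D^{-1/2}X_a$, $\hat Z=\hat D^{-1/2}\hat E$, $\hat S=\hat Z\hat Z^\top/n$, $\hat\mu_0=1$ and $\hat\mu_j=\tr(\hat S^j)/n$ for $j\ge1$
\State Compute $\hat g_j=(\ip{\hat X_a}{\hat S^j\hat Z})_a$, \ $\hat N_j=(\ip{\hat X_a}{\hat S^j\hat X_b})_{a,b}$ \ and \ $\hat J_j=\sum_{i=0}^j\hat\mu_{j-i}\hat N_i$
\State Stack $\hat g_0,\dots,\hat g_K$ into $\hat g$ and $\hat J_0,\dots,\hat J_K$ into $\hat J$, and set $\hat\Omega=(\hat N_{i+j+1})_{i,j=0}^K$
\State Set $\hat\Theta=\{\hat\Omega+\lambda\diag(0,\hat N_0,\dots,\hat N_0)\}^{-1}\hat J$, \ $\hat A=\hat\Theta^\top\hat J$ \ and \ $\hat B=\hat\Theta^\top\hat\Omega\hat\Theta$
\State \Return $\hat\beta=\tilde\beta+\hat A^{-1}\hat\Theta^\top\hat g$ and the covariance estimate $\hat C=\hat A^{-1}\hat B\hat A^{-1}$
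\end{algorithmic}
\end{algorithm}

The inverses exist with probability tending to one. Otherwise, set $\hat\beta=\tilde\beta$ and $\hat C=I_k$.

\subsection{Theoretical guarantees}

Fix constants $C_0>1$ and $\kappa\in(0,1/2)$.

\begin{assumption}\leavevmode
\begin{enumerate}[label=(A-\arabic*)]
\item\label{a1} (On the dimensions) $p/n\to c\in(0,\infty)$, the numbers $k$ and $L$ are fixed, $\ell_i\ge p/C_0$ and $\sigma_i^2\in[1/C_0,C_0]$.
\item\label{a2} (On the errors) $W$ is independent of the regressors and $\PR(\|W\|\le C_0\sqrt n)\to1$. For each group, $\|P_iW\|_F^2/(n\ell_i)=1+O_\PR(n^{-\kappa})$. The spectral distribution of $WW^\top/n$ converges weakly in probability to a nonrandom $F$.
\item\label{a3} (On smoothness) $W$ has a density $e^{-\Psi}$ on $\R^{p\times n}$ with $\Psi\in C^2$ and $\|\nabla^2\Psi\|\le C_0$. Moreover, $\E e^{\ip AW}\le e^{C_0\|A\|_F^2/2}$ for all $A$.
\item\label{a4} (On the design) One of the following holds.
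\begin{enumerate}[label=(\alph*)]
\item $X_a=D^{1/2}G^{1/2}Q_a\Phi$, where $G$ is deterministic and symmetric with eigenvalues in $[1/C_0,C_0]$. The entries of $Q_1,\dots,Q_k$ are i.i.d.\ with mean zero, variance one and fourth moment at most $C_0$.
\item The regressors are deterministic and linearly independent, and no single period dominates:
\begin{align}\label{e:lev}
\max_t|X[b]e_t|^2\le n^{-\kappa}\|X[b]\|_F^2\qquad\text{for all }b\in\R^k.
\end{align}
The columns $w_t$ of $W$ are i.i.d.\ and centered, with $\E(u^\top w_t)^2\ge1/C_0$ and $\E(u^\top w_t)^4\le C_0$ for unit vectors $u$.
\item The regressors are as in (b), and $W$ in \eqref{e:model} is replaced by $UWV^\top$. Here $U,V$ are Haar orthogonal matrices, independent of each other and of $W$.
\end{enumerate}
We call the design \emph{balanced} in case (a) with $G=I_p$ and in case (c).
\end{enumerate}
\end{assumption}

Assumption \ref{a3} holds for every centered Gaussian $W$ whose $np\times np$ covariance matrix has eigenvalues in $[1/C_0,C_0]$. It also holds for well-conditioned linear images of $np$ i.i.d.\ centered sub-Gaussian variables whose log-density has a bounded continuous second derivative. In \ref{a4}(a), the regressors are of the type considered by \citet{TDK}, and the errors may be dependent in any way. Condition \eqref{e:lev} allows regressors of low rank. An example is a treatment indicator with at least $n^\kappa$ periods before and after treatment, even for a single treated unit.

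To express that the dependence has no known structure, we consider all error matrices $D^{1/2}UWV^\top$ with $U\in O(p)$ and $V\in O(n)$. An \emph{estimator} $\bar\beta$ may depend on the data and also on $\gamma$, $D$ and the law of $W$. Only $\beta$, $U$ and $V$ are unknown to it. Let $\mathcal L\ge0$ be a bounded continuous loss on $\R^k$ with convex, symmetric sublevel sets, and put
\[
R_n(\bar\beta,\beta,U)=\int_{O(n)}\E_{\beta,U,V}\,\mathcal L\bigl(\Gamma^{1/2}(\bar\beta-\beta)\bigr)\,dV,\qquad R^\star=\int\mathcal L\,d\cN\bigl(0,I_k/\cI(F)\bigr).
\]

\begin{theorem}\label{t:main}
Suppose that \ref{a1}--\ref{a3} hold. Then $\cI(F)$ is finite and given by \eqref{e:formula}.
\begin{enumerate}[label=(\alph*)]
\item Let the regressors be deterministic and linearly independent. For all estimators $\bar\beta_n$, all $r_n\to\infty$ and all $\epsilon>0$, the Haar measure of
\[
\mathcal U_n=\Bigl\{U:\sup_{|\Gamma^{1/2}\beta|\le r_n}R_n(\bar\beta_n,\beta,U)\le R^\star-\epsilon\Bigr\}
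\]
tends to zero. If \eqref{e:lev} holds, then $R_n(\hat\beta,\beta,U)$, which does not depend on $\beta$, converges to $R^\star$ in Haar measure.
\item Let the regressors be as in \ref{a4}(a) with $G=I_p$, and replace $\Gamma$ by $npI_k$. Then the lower bound in (a) remains valid, and the risk of $\hat\beta$ tends to $R^\star$ along every sequence $(U_n,V_n)$ for which $U_nWV_n^\top$ satisfies \ref{a2}. In particular, for $L=1$,
\[
\lim_{n\to\infty}\ \inf_{\bar\beta}\ \sup_{\beta,U,V}\E_{\beta,U,V}\,\mathcal L\bigl(\sqrt{np}\,(\bar\beta-\beta)\bigr)=R^\star .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If the columns of $W$ are i.i.d.\ $\cN(0,\Lambda)$, then $V$ plays no role, and the family consists of the cross-sectional covariances $D^{1/2}U\Lambda U^\top D^{1/2}$. The theorem then says that no estimator beats the bound on more than a vanishing fraction of the eigenbases. Known structure, such as sparsity or stationarity, restricts $(U,V)$ and can allow a smaller variance. Strong factors and lagged dependent variables are excluded by \ref{a2}.
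\end{remark}

Attainability follows from the next result. Its first two parts do not require a density.

\begin{theorem}\label{t:est}
Suppose that \ref{a1}, \ref{a2} and \ref{a4} hold.
\begin{enumerate}[label=(\alph*)]
\item For all deterministic $b_n\in\R^k\setminus\{0\}$,
\[
\frac{b_n^\top(\hat\beta-\beta)}{(b_n^\top\hat Cb_n)^{1/2}}\cond\cN(0,1).
\]
The same holds for WLS with the estimate $\hat C_0=\hat N_0^{-1}\hat N_1\hat N_0^{-1}$. Moreover, $\hat C\preceq\hat C_0$ whenever the inverses exist.
\item If the design is balanced, then $\Gamma^{1/2}\hat C_0\Gamma^{1/2}\to I_k$ in probability, and $\|\Gamma^{1/2}\hat C\Gamma^{1/2}\|\le1/\cI(F)+o_\PR(1)$.
\item If the design is balanced and \ref{a3} holds, then $k^{-1}\tr(\hat N_0^{-1}\hat A)\to\cI(F)$ in probability, and
\[
\Gamma^{1/2}(\hat\beta-\beta)\cond\cN\bigl(0,I_k/\cI(F)\bigr).
\]
\end{enumerate}
\end{theorem}

Thus $\cI(F)$ is the factor by which the variance of WLS can be reduced, and it can be estimated consistently. Since $\int x\,dF=1$, the choice $f=1$ gives $\cI(F)\ge1$. Equality means that $f=1$ solves \eqref{e:I}, that is, $\cJ(x^j)=\int x^{j+1}dF$ for all $j$. This is the recursion for the Marchenko--Pastur moments. Hence \emph{WLS is efficient if and only if $F$ is the Marchenko--Pastur law}.

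The lower bound rests on a result about singular vectors. Let $\xi=\nabla\Psi(W)$ be the score of the errors. Write the singular value decomposition as $W=\sqrt n\sum_{i\le p\wedge n}s_iu_iv_i^\top$, and put $w_{ij}=u_i^\top\xi v_j/\sqrt n$.

\begin{theorem}\label{t:score}
Under \ref{a1}--\ref{a3}, $\cI(F)<\infty$. For every polynomial $f$,
\[
\frac1p\sum_{i\le p\wedge n}\bigl(w_{ii}-s_if(s_i^2)\bigr)^2\longrightarrow e(f):=\cI(F)-2\cJ(f)+\cV(f)\qquad\text{in }L^1 .
\]
There are polynomials $f_m$ with $\cJ(f_m)\to\cI(F)$ and $\cV(f_m)\to\cI(F)$, so that $e(f_m)\to0$.
\end{theorem}

The score itself cannot be estimated. The theorem shows that its diagonal in the singular bases is asymptotically a function of the singular values, and that this function is determined by $F$.

\subsection{Application to approximate groupwise sphericity}

In the model of \citet{TDK}, the periods are i.i.d.\ with covariance $\Sigma$, and the deviation measure is $\mathcal S(\Sigma)=\|D^{-1/2}\Sigma D^{-1/2}-I_p\|$. The spectral distribution of $D^{-1/2}\Sigma D^{-1/2}$ tends to a law $H$ with mean one, and $F$ is the generalized Marchenko--Pastur law $F^{c,H}$. For balanced designs, infeasible GLS improves on WLS by the factor $\int t^{-1}dH(t)$.

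\begin{theorem}\label{t:sph}
Let $H$ have compact support in $(0,\infty)$, mean one and variance $v>0$. Then
\[
1<\cI(F^{c,H})<\int t^{-1}\,dH(t).
\]
If $H$ is supported in $[1-\Delta,1+\Delta]$, then, uniformly in $H$ as $\Delta\to0$ with $c$ fixed,
\[
\cI(F^{c,H})=1+\frac{v^2}{c}\bigl(1+O(\Delta)\bigr).
\]
\end{theorem}

The hypothesis $\mathcal S(\Sigma)\le\Delta$ implies $v\le\Delta^2$. For small $\Delta$, GLS therefore promises a gain of up to about $\Delta^2$, of which only about $\Delta^4/c$ can be realized.

\begin{example}
Let $L=1$. Under equicorrelation with coefficient $\tau/(p-1)$, $\tau>0$, we have $\mathcal S(\Sigma)=\tau$, but $H=\delta_1$ and $\cI=1$. Such a spike matters only for regressors that are aligned with it. If instead the units form pairs with correlation $r\in(0,1)$, then $\mathcal S(\Sigma)=r$, $H=(\delta_{1-r}+\delta_{1+r})/2$, and there is no spike. For $c<1$, the first term in \eqref{e:formula} equals $(1-c)\int t^{-1}dH=(1-c)/(1-r^2)$. So the attainable gain is unbounded as $r\to1$, although $\mathcal S(\Sigma)<1$.
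\end{example}

\section{Proofs}\label{s:proofs}

Constants $C$ may change from line to line. Labels (B1)--(B7) refer to Appendix \ref{s:back}. For $Z\in\R^{p\times n}$, put $S=ZZ^\top/n$, $\underline S=Z^\top Z/n$ and
\[
m_j=\frac{\tr S^j}{p},\qquad \mu_j=\frac{\tr\underline S^j}{n},\qquad M_j(Z)=S^jZ,\qquad M_f(Z)=f(S)Z .
\]
The map $M_j$ is $n^{-j}$ times a product of $2j+1$ factors $Z$ or $Z^\top$. Its derivative is
\begin{align}\label{e:der}
M_j'(Z)B=\sum_{i=0}^jS^iB\underline S^{j-i}+\frac1n\sum_{i=0}^{j-1}S^iZB^\top S^{j-1-i}Z .
\end{align}
If $\|Z\|\le C\sqrt n$, this operator has norm at most $C^{j+1}$ with respect to $\|\cdot\|_F$. Expanding the product also gives, for $\|B\|_F\le\sqrt n$,
\begin{align}\label{e:taylor}
\|M_j(Z+B)-M_j(Z)-M_j'(Z)B\|_F\le C^{j+1}n^{-1/2}\|B\|_F^2 .
\end{align}
The following lemma identifies the Jacobian. It is proved at the end of this section.

\begin{lemma}\label{l:jac}
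Let $Z,X,X'$ be deterministic with $\|Z\|\le C\sqrt n$. Suppose that $X$ and $X'$ have zero row sums, Frobenius norms at most $C$, and squared column norms at most $Cn^{-\kappa}$. For a uniform permutation matrix $\Pi$,
\[
\E\Bigl(\ip{X}{M_j'(Z\Pi)X'}-\sum_{i=0}^j\mu_{j-i}\ip{X}{S^iX'}\Bigr)^2\le C^{j+1}n^{-\kappa}.
\]
\end{lemma}

We also record two consequences of \ref{a3}. Integrating $e^{-\Psi(W-A)}\ge e^{-\Psi(W)+\ip\xi A-C_0\|A\|_F^2/2}$ gives
\begin{align}\label{e:subg}
\E e^{\ip{\xi}{A}}\le e^{C_0\|A\|_F^2/2}.
\end{align}
A union bound over nets of the two unit spheres then yields
\begin{align}\label{e:norms}
\PR\bigl(\|W\|+\|\xi\|>t\sqrt n\bigr)\le e^{-nt^2/C}\qquad\text{for }t\ge C.
\end{align}

\subsection{Proof of Theorem \ref{t:main}}

The first assertion follows from Theorem \ref{t:score} and Proposition \ref{p:formula}. For the lower bound, suppose that $\mathcal U_n$ has Haar measure at least $\epsilon_0>0$ along a subsequence, to which we restrict attention.

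Remove $\gamma$, multiply by $D^{-1/2}$ and put $h=\Gamma^{1/2}\beta$. We then observe $\tilde W+X[h]$, where $\tilde W=UWV^\top$ and the new regressors satisfy $\ip{X_a}{X_b}=\delta_{ab}$. Only the weaker property $\ip{X_a}{X_b}\to\delta_{ab}$ will be used. Let $U,V$ be Haar distributed under $\PR$. Put $\chi=1\{U\in\mathcal U_n\}$, and let $\mathbb Q$ be $\PR$ conditioned on $\chi=1$. The density $q$ of $\tilde W$ under $\mathbb Q$ is positive and $C^1$. Define $\dot\ell(y)=-(\ip{X_a}{\nabla\log q(y)})_a$. We claim that, under $\mathbb Q$ and for each fixed $h$,
\begin{align}\label{e:lan}
\log\frac{q(\tilde W-X[h])}{q(\tilde W)}=h^\top\dot\ell(\tilde W)-\frac{\cI(F)}2|h|^2+o_{\mathbb Q}(1),\qquad\dot\ell(\tilde W)\cond\cN(0,\cI(F)I_k).
\end{align}
By (B5), the risk averaged over $U\in\mathcal U_n$ then exceeds $R^\star-\epsilon/2$ at some $h$ in a fixed finite set, for all large $n$. This contradicts the definition of $\mathcal U_n$.

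To prove \eqref{e:lan}, fix a polynomial $f$ and put $g_f(y)=(\ip{X_a}{M_f(y)})_a$ and $R_f=\dot\ell-g_f$.

\medskip\noindent\emph{Step 1: approximation of the score.}
Let $\eta=U\xi V^\top-M_f(\tilde W)$. Differentiating the mixture density gives
\[
R_{f,a}(\tilde W)=\E[\chi\ip{X_a}\eta\mid\tilde W]\big/\E[\chi\mid\tilde W].
\]
Let $(U',V')$ be a conditionally independent copy of $(U,V)$ given $\tilde W$, with corresponding $\eta'$ and $\chi'$. By the Cauchy--Schwarz inequality,
\begin{align}\label{e:rep}
\bigl(\epsilon_0\E_{\mathbb Q}|R_{f,a}|\bigr)^2\le\E\bigl[\chi\chi'\ip{X_a}\eta\ip{X_a}{\eta'}\bigr].
\end{align}
For orthogonal $O_1,O_2$, the joint law is invariant under
\[
(\tilde W,U,V,U',V')\mapsto(O_1\tilde WO_2^\top,O_1U,O_2V,O_1U',O_2V').
\]
This map sends $\eta$ to $O_1\eta O_2^\top$, and likewise for $\eta'$. The matrix $O_2$ does not affect $\chi\chi'$. Averaging over it turns the right side of \eqref{e:rep} into $\E[\chi\chi'\ip{X_a}{\eta\eta'^\top X_a}]/n$. We now take absolute values, drop $\chi\chi'$ and average over $O_1$. By (B4) and \eqref{e:norms}, the result is at most
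\[
\E|\ip\eta{\eta'}|/(np)+O(n^{-1/2}).
\]

Write $\eta$ and $\eta'$ in complete singular bases of $\tilde W$. Multiplying the $i$th left and the $i$th right basis vector by the same sign $\varepsilon_i$ fixes $\tilde W$. Given $\tilde W$, the law of $\eta$ is therefore invariant under $\eta_{ij}\mapsto\varepsilon_i\varepsilon_j\eta_{ij}$. Taking independent random signs, we obtain
\[
\E\Bigl(\sum_{i\ne j}\eta_{ij}\eta'_{ij}\Bigr)^2\le2\E\sum_{i\ne j}\eta_{ij}^2\eta_{ij}'^2\le2\E\bigl[\|\eta\|^2\|\eta'\|_F^2\bigr]=O(n^3).
\]
On the diagonal, $\eta_{ii}=\sqrt n(w_{ii}-s_if(s_i^2))$. Theorem \ref{t:score} gives $\E|\sum_i\eta_{ii}\eta'_{ii}|\le\E\sum_i\eta_{ii}^2=np\,(e(f)+o(1))$. This proves the first of the bounds
\begin{align}\label{e:R}
\limsup_n\E_{\mathbb Q}|R_{f,a}|\le\frac{e(f)^{1/2}}{\epsilon_0},\qquad
\limsup_n\E_{\mathbb Q}R_{f,a}^2\le\frac{2(C_0+\cV(f))}{\epsilon_0}.
\end{align}
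The second follows from Jensen's inequality, the identity $\E\ip{X_a}\eta^2=\|X_a\|_F^2\,\E\|\eta\|_F^2/(np)$, and $\E\|\xi\|_F^2\le C_0np$.

\medskip\noindent\emph{Step 2: behavior of $g_f$.}
The law of $\tilde W$ under $\mathbb Q$ is right invariant. We may therefore replace every $X_a$ by $X_aO$, where $O$ is orthogonal and fixes $1_n$. For a uniformly random such $O$, we have $\E\sum_t|X_aOe_t|^4\le C/n$. Hence we may assume that the squared column norms are at most $Cn^{-1/2}$.

Since $\tilde W\Pi$ has the law of $\tilde W$, Lemma \ref{l:jac} and (B4) show that $\ip{X_a}{M_j'(\tilde W)X_b}\to\delta_{ab}\cJ(x^j)$ in $\PR$-probability. The same holds under $\mathbb Q\le\PR/\epsilon_0$. By \eqref{e:taylor}, uniformly in $t\in[0,1]$,
\begin{align}\label{e:glin}
g_f(\tilde W-tX[h])=g_f(\tilde W)-t\cJ(f)h+o_{\mathbb Q}(1).
\end{align}
Given $(U,W)$, the variable $b^\top g_f(\tilde W)=\tr(X[b]^\top UM_f(W)V^\top)$ is linear in $V$. Its conditional variance is $\|X[b]^\top UM_f(W)\|_F^2/n$, which tends to $|b|^2\cV(f)$ by (B4). The normal approximation in (B4) gives $g_f(\tilde W)\cond\cN(0,\cV(f)I_k)$ under $\mathbb Q$.

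\medskip\noindent\emph{Step 3: integration of the score.}
The left side of the expansion in \eqref{e:lan} equals $\int_0^1h^\top\dot\ell(\tilde W-tX[h])\,dt$. Jensen's inequality, the Hessian bound and \eqref{e:subg} give, for every matrix $B$,
\[
\E_{\mathbb Q}\Bigl(\frac{q(\tilde W+B)}{q(\tilde W)}\Bigr)^3\le\sup_{\|B'\|_F=\|B\|_F}\E e^{3\Psi(W)-3\Psi(W+B')}\le e^{6C_0\|B\|_F^2}.
\]
By a change of variables and H\"older's inequality, with norms taken under $\mathbb Q$,
\[
\E_{\mathbb Q}|R_f(\tilde W-tX[h])|\le C_h\|R_f\|_{3/2}\le C_h\|R_f\|_1^{1/3}\|R_f\|_2^{2/3}.
\]
Take $f=f_m$ from Theorem \ref{t:score}, and let first $n\to\infty$ and then $m\to\infty$. By \eqref{e:R}, the right side tends to zero. Together with Step 2, this proves \eqref{e:lan}.

\medskip\noindent\emph{Step 4: the remaining assertions.}
For the random regressors in (b), the Gram matrix divided by $np$ tends to $I_k$ in probability. Along almost surely convergent subsequences, \eqref{e:lan} holds conditionally on the regressors. It therefore holds unconditionally, and the lower bound follows as before.

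The error $\hat\beta-\beta$ does not depend on $\beta$. Under \eqref{e:lev}, Theorem \ref{t:est}(c) shows that the Haar mean of $R_n(\hat\beta,\beta,U)-R^\star$ tends to zero. Its negative part tends to zero in mean by the lower bound, and hence so does its positive part. This completes (a). The upper bound in (b) is Theorem \ref{t:est}(c) applied to $U_nWV_n^\top$. This matrix always satisfies \ref{a3}, and it satisfies \ref{a2} if $L=1$. \qed

\subsection{Proof of Theorem \ref{t:est}}

We begin with the comparison to WLS. The matrix $\hat\Omega$ is a Gram matrix, and $\hat A\succeq\hat B$. The first block row of the equation for $\hat\Theta$ reads $\sum_j\hat N_{j+1}\hat\Theta_j=\hat N_0$. Thus $\bigl(\begin{smallmatrix}\hat N_1&\hat N_0\\ \hat N_0&\hat B\end{smallmatrix}\bigr)\succeq0$. Taking the Schur complement gives
\begin{align}\label{e:order}
\hat A\succeq\hat B\succeq\hat N_0\hat N_1^{-1}\hat N_0,\qquad \hat C\preceq\hat A^{-1}\preceq\hat C_0 .
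\end{align}

Write $\simeq$ for equality up to $O_\PR(n^{-\epsilon})$, for some $\epsilon>0$ and uniformly in $j\le2K+1$. Since $C^K$ and $1/\lambda$ are $n^{o(1)}$, such factors can be absorbed. Rename $D^{-1/2}X_a$ as $X_a$, with columns $x_{a,t}$. The algorithm is equivariant under linear reparametrizations of $\beta$. So we may take $\Gamma=I_k$ in cases (b) and (c) of \ref{a4}, and $X_a=G^{1/2}Q_a\Phi/\sqrt{np}$ in case (a).

Let $Z=W\Phi$, or $Z=UWV^\top\Phi$ in case (c), with columns $z_t$. Let $N_j,J,\Omega,\Theta,A,B$ be the quantities of Algorithm \ref{alg} computed from $(X_a,Z)$ in place of $(\hat X_a,\hat Z)$. Moments involving $S^j$ are taken on the event $\|W\|\le C_0\sqrt n$.

\medskip\noindent\emph{Step 1: properties of the design.}
We claim that, with probability tending to one, $\|X_a\|_F\le C$, $\max_t|x_{a,t}|^2\le Cn^{-\kappa}$ and $N_0,N_1\succeq I_k/C$. We also claim that
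\begin{align}\label{e:design}
\frac1n\sum_{s,t}(x_{a,s}^\top S^jz_t)^4\simeq0,\qquad\text{and}\qquad N_j\simeq m_jI_k\ \text{ for balanced designs.}
\end{align}
Note that $m_1\simeq1$ by \ref{a2}.

In case (a), condition on $Z$. Then $(N_j)_{ab}$ is a quadratic form in i.i.d.\ variables, with mean $\delta_{ab}(1-1/n)\tr(GS^j)/p$ and variance at most $C^{j+1}/(np)$. Also, $\E(x_{a,s}^\top u)^4\le C|u|^4/(np)^2$ and $\E|x_{a,s}|^4\le C/n^2$. All claims follow from Markov's inequality.

In cases (b) and (c), we have $\sum_s|x_{a,s}|^4\le Cn^{-\kappa}$. For the first part of \eqref{e:design}, it is thus enough to show that, for deterministic $x$,
\begin{align}\label{e:four}
\E(x^\top S^jz_t)^4\le C^{j+1}|x|^4 .
\end{align}
In case (c), $Z$ has the law of $ZO$, with $O$ uniform among the orthogonal matrices fixing $1_n$. This leaves $S$ unchanged, and the fourth moment on a sphere gives \eqref{e:four}. The claims about $N_j$ follow from (B4).

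In case (b), let $\bar w_{-t}$ be the mean of the columns other than $w_t$, and put $S_{-t}=n^{-1}\sum_{s\ne t}(w_s-\bar w_{-t})(w_s-\bar w_{-t})^\top$. Then $z_t=(1-1/n)(w_t-\bar w_{-t})$ and $S=S_{-t}+z_tz_t^\top/(n-1)$. Consequently,
\[
S^jz_t=S_{-t}^jz_t+\sum_{i<j}\frac{z_t^\top S^{j-1-i}z_t}{n-1}\,S_{-t}^iz_t,\qquad
|x^\top S^jz_t|\le C^{j+1}\Bigl(|x|+\sum_{i\le j}|x^\top S_{-t}^iw_t|\Bigr).
\]
The matrix $S_{-t}$ is independent of $w_t$. Enlarging our event to $\{\|S_{-t}\|\le C_0^2\}$ yields \eqref{e:four}. Finally, $b^\top N_1b=n^{-1}\sum_t|X[b]^\top w_t|^2+O_\PR(1/n)$. The summands are i.i.d.\ with mean at least $|b|^2/C_0$ and second moment at most $C_0|b|^4$, which gives the bound on $N_1$.

\medskip\noindent\emph{Step 2: linearization.}
In each case, the periods of the errors or those of the regressors are exchangeable. The algorithm is invariant under a common permutation of both. We may therefore replace $Z$ by $Z\Pi$, with an independent uniform permutation $\Pi$. This does not change $S$, $N_j$ or $\Theta$. By (B1), for any matrix $M$ independent of $\Pi$,
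\begin{align}\label{e:pvar}
\E_\Pi\ip{X_a}{M\Pi}^2\le\|X_a\|_F^2\|M\|^2/(n-1).
\end{align}
In particular, $\delta:=\tilde\beta-\beta=O_\PR(1)$. By \ref{a2}, together with (B4) in case (c), we obtain $T:=\hat D^{-1/2}D^{1/2}\simeq I_p$. Since $\hat X_a=TX_a$ and $\hat Z=T(Z\Pi-X[\delta])$, it follows that $\|\hat S-S\|\simeq0$, $\hat N_j\simeq N_j$ and $\hat J\simeq J$.

For $\theta=(\theta_0,\theta')$ with $\theta_0\in\R^k$, the penalty is at least $\lambda|\theta'|^2/C$, and
\[
|\theta_0|^2/C\le\theta_0^\top N_1\theta_0\le2\theta^\top\Omega\theta+2\|\Omega\||\theta'|^2 .
\]
Thus the inverse in the definition of $\Theta$ has norm at most $n^{o(1)}$. It follows that $\hat\Theta\simeq\Theta$, $\hat A\simeq A$ and $\hat B\simeq B$. As in \eqref{e:order}, we also have $I_k/C\preceq B\preceq A\preceq n^{o(1)}I_k$.

Let $g_j=(\ip{X_a}{S^jZ\Pi})_a$. By \eqref{e:der} and \eqref{e:taylor},
\[
\hat g_{j,a}\simeq\ip{X_a}{(T^2S)^jT^2Z\Pi}-\ip{X_a}{M_j'(Z\Pi)X[\delta]}.
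\]
The last term is $\simeq(J_j\delta)_a$ by Lemma \ref{l:jac}. In the first term, insert $T^2=\sum_i\tau_iP_i$. This produces $L^{j+1}$ terms of the form
\[
\tau_{i_0}\cdots\tau_{i_j}\ip{X_a}{P_{i_0}SP_{i_1}\cdots SP_{i_j}Z\Pi}.
\]
The coefficients are $\simeq1$ uniformly, and each inner product has conditional second moment at most $C^{j+1}$ by \eqref{e:pvar}. The first term is therefore $\simeq g_{j,a}$. We conclude that $\hat g\simeq g-J\delta$, and hence
\begin{align}\label{e:lin}
\hat\beta-\beta\simeq A^{-1}\Theta^\top g .
\end{align}

\medskip\noindent\emph{Step 3: normality.}
Take $|b_n|=1$ and $\theta=\Theta A^{-1}b_n$. Then $\theta^\top g=\tr(\alpha\Pi)$, where $\alpha=\sum_{j,a}\theta_{j,a}X_a^\top S^jZ$ has zero row and column sums. Moreover,
\[
\|\alpha\|_F^2/n=\theta^\top\Omega\theta=b_n^\top A^{-1}BA^{-1}b_n\simeq b_n^\top\hat Cb_n ,
\]
and this number lies between $n^{-o(1)}$ and $C$. By \eqref{e:design}, $n^{-1}\sum\alpha_{st}^4\simeq0$. The Cauchy--Schwarz inequality then gives $n^{-1}\sum|\alpha_{st}|^3\simeq0$. Part (a) follows from \eqref{e:lin} and (B3), applied conditionally on the regressors and $Z$. The argument also covers $K=0$, which is WLS.

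\medskip\noindent\emph{Step 4: balanced designs.}
By \eqref{e:design}, $\Gamma\simeq I_k$ and $\hat C_0\simeq I_k$. Let $\cJ_n,\cV_n$ be the functionals \eqref{e:JV} for the spectral distributions of $S$ and $\underline S$. Thus $\cJ_n(x^j)=\sum_{i\le j}m_i\mu_{j-i}$. Let $f_n=\sum_{j\le K}\theta_jx^j$ maximize
\[
2\cJ_n(f)-\cV_n(f)-\lambda\sum_{j\ge1}\theta_j^2 .
\]
The maximum equals $\cJ_n(f_n)$ and is at least $\cV_n(f_n)$. As in Step 2, the coefficients of $f_n$ are at most $n^{o(1)}$, and
\[
A\simeq\cJ_n(f_n)I_k,\qquad B\simeq\cV_n(f_n)I_k .
\]
For every fixed $f$, we have $\cJ_n(f_n)\ge2\cJ(f)-\cV(f)-o_\PR(1)$. With \eqref{e:order}, this proves (b).

Now assume \ref{a3}. Centering is a rank-one change, so the moments $m_j$ of $Z$ and of $W$ differ by at most $C^{j+1}/p$. By \eqref{e:stein} below and Theorem \ref{t:score} with $f=0$,
\[
2\cJ_n(f_n)-\cV_n(f_n)\simeq\frac1p\sum_i\bigl(2w_{ii}s_if_n(s_i^2)-s_i^2f_n(s_i^2)^2\bigr)\le\frac1p\sum_iw_{ii}^2\to\cI(F).
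\]
The left side is at least $\cJ_n(f_n)\ge\cI(F)-o_\PR(1)$. Hence $\cJ_n(f_n)$ and $\cV_n(f_n)$ both tend to $\cI(F)$, and (c) follows from (a). \qed

\subsection{Proof of Theorem \ref{t:score}}

\emph{Step 1: averages of the diagonal.}
For a polynomial vector field $M$, two integrations by parts give
\[
\E\bigl(\ip\xi M-\operatorname{div}M\bigr)^2=\E\ip{M}{\nabla^2\Psi\,M}+\E\tr\bigl((M')^2\bigr).
\]
For $M=M_j$ with $j\le\log n$, the right side is at most $C^{j+1}np$ by \eqref{e:norms}. From \eqref{e:der}, we get $\operatorname{div}M_j=np\sum_{i\le j}m_i\mu_{j-i}+jp\,m_j$, where the moments are those of $W$. Therefore,
\begin{align}\label{e:stein}
\E\Bigl(\frac1p\sum_iw_{ii}s_i^{2j+1}-\sum_{i=0}^jm_i\mu_{j-i}\Bigr)^2\le C^{j+1}n^{-2}.
\end{align}

\medskip\noindent\emph{Step 2: an energy bound.}
Lebesgue measure on $\R^{p\times n}$ is invariant under both orthogonal groups. We can thus choose the complete singular bases so that, given $s=(s_i)$, they have density proportional to $e^{-\Psi(W)}$ with respect to Haar measure.

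Fix $i\ne j$. Let $\partial$ be the derivative along the simultaneous rotation of $(u_i,u_j)$ and $(v_i,v_j)$. That is, $\partial u_i=u_j$ and $\partial u_j=-u_i$, and likewise for $v$. Put
\[
d=w_{ii}-w_{jj},\qquad y=w_{ij}+w_{ji},\qquad \delta=|s_i-s_j|.
\]
We have $\partial W=\sqrt n(s_i-s_j)(u_iv_j^\top+u_jv_i^\top)$, and so $\|\partial\xi\|_F\le C_0\sqrt{2n}\,\delta$. It follows that
\[
\partial\Psi=n(s_i-s_j)y,\qquad|\partial d-2y|\le2C_0\delta,\qquad|\partial y+2d|\le2C_0\delta .
\]
Invariance of Haar measure gives $\E[\partial\varphi\mid s]=\E[\varphi\,\partial\Psi\mid s]$. With $\varphi=y\tanh d$, we obtain
\[
2\E[d\tanh d\mid s]\le(3+n\delta)\E[y^2\mid s]+C(\delta+\delta^2).
\]
Divide by $\delta+3/n$ and sum over $i\ne j$. Since $\E\sum_{i,j}w_{ij}^2\le\E\|\xi\|_F^2/n\le C_0p$, this yields
\begin{align}\label{e:energy}
\E\,\frac1{p^2}\sum_{i,j}\frac{(w_{ii}-w_{jj})\tanh(w_{ii}-w_{jj})}{|s_i-s_j|+3/n}\le C .
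\end{align}

\medskip\noindent\emph{Step 3: the diagonal is a function of the singular value.}
By \eqref{e:norms}, the random measures $\nu_n=p^{-1}\sum_i\delta_{(s_i,w_{ii})}$ are supported in a fixed compact set with probability tending to one. Let $\nu$ be a subsequential limit in distribution, and disintegrate it as $\nu(ds,dw)=\mu(ds)\nu_s(dw)$. The image of $\mu$ under $s\mapsto s^2$ is $F$ if $c\le1$, and $\underline F/c$ if $c>1$. By \eqref{e:stein}, almost surely,
\begin{align}\label{e:conj}
\int w\,sf(s^2)\,d\nu=\cJ(f)
\end{align}
for all polynomials $f$. By approximation, this extends to all $f\in C^1$.

On bounded sets, $d\tanh d\ge d^2/C$. Also, $\iint(w-w')^2\nu_s(dw)\nu_{s'}(dw')\ge\Var(\nu_s)$. Fatou's lemma and monotone convergence therefore turn \eqref{e:energy} into
\[
\sup_{\epsilon>0}\iint\frac{\Var(\nu_s)}{|s-s'|+\epsilon}\,\mu(ds)\mu(ds')<\infty\qquad\text{almost surely.}
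\]
However, every nonzero measure $\mu'$ on a bounded interval satisfies $\iint|s-s'|^{-1}d\mu'd\mu'=\infty$. To see this, cut the interval into pieces of length $t\le1$. The Cauchy--Schwarz inequality shows that $(\mu'\otimes\mu')(|s-s'|\le t)$ is at least a constant times $t$, and the integral of this bound against $t^{-2}dt$ diverges. Applying this fact to the restrictions of $\mu$ to the sets $\{\Var(\nu_s)\ge1/m\}$, we find that $\Var(\nu_s)=0$ for $\mu$-almost all $s$. Hence $\nu$ is carried by the graph of a bounded function $\bar w(s)$.

\medskip\noindent\emph{Step 4: identification.}
Take $f(x)=1/(x+\epsilon)$ in \eqref{e:conj}. The left side is $O(\epsilon^{-1/2})$, while
\[
\cJ(f)=\epsilon\int\frac{dF(x)}{x+\epsilon}\int\frac{d\underline F(y)}{y+\epsilon}\ge\frac{F(\{0\})\underline F(\{0\})}{\epsilon}.
\]
So $F(\{0\})\underline F(\{0\})=0$, which means that $\mu(\{0\})=0$. The odd polynomials $sf(s^2)$ are therefore dense in $L^2(\mu)$. In this space, $\cJ(f)$ is the inner product of $sf(s^2)$ with $\bar w$, and $\cV(f)$ is its squared norm. Consequently, $\cI(F)=\int\bar w^2d\mu<\infty$, the polynomials $f_m$ exist, and
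\[
\int\bigl(w-sf(s^2)\bigr)^2d\nu=e(f).
\]
This value is nonrandom and does not depend on the subsequence, so the asserted convergence holds in probability. Uniform integrability follows from \eqref{e:norms}. \qed

\subsection{Proof of Theorem \ref{t:sph}}

Let $m$ and $\underline m$ be the Stieltjes transforms of $F=F^{c,H}$ and $\underline F$. By (B7),
\[
\cJ\Bigl(\frac1{\cdot-z}\Bigr)=-zm(z)\underline m(z)=\int\frac{\underline m(z)}{1+t\underline m(z)}\,dH(t).
\]
For each $t>0$, the integrand maps the upper half-plane into itself and behaves like $-1/z$ at infinity. It is therefore the Stieltjes transform of a probability measure $\sigma_t$. The mixture $\sigma=\int\sigma_t\,dH(t)$ is supported in $\operatorname{supp}F\cup\{0\}$. Expanding at infinity gives $\cJ(f)=\int f\,d\sigma$ for polynomials $f$. The transform of $\sigma$ is bounded on $(-\infty,0)$, so $\sigma$ has no atom at zero. It extends continuously to $(0,\infty)$, so $\sigma$ has a density, which vanishes where $\rho$ does.

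At a point with $\rho(x)>0$, put $\zeta=-1/\underline m(x)$ and $\omega_x(t)=|\zeta|^2/|\zeta-t|^2$. There $\sigma_t$ has density $c\rho(x)\omega_x(t)$. The equation in (B7) reads
\begin{align}\label{e:zeta}
x=\zeta+c\zeta\int\frac{t}{\zeta-t}\,dH(t).
\end{align}
Taking imaginary parts, before and after division by $\zeta$, gives
\begin{align}\label{e:imag}
c\int\frac{t^2\,dH(t)}{|\zeta-t|^2}=1,\qquad x=c\int t\,\omega_x\,dH .
\end{align}
Thus $d\sigma=x\psi(x)\,dF$, with the bounded function $\psi(x)=\int\omega_x\,dH\big/\int t\,\omega_x\,dH$. It follows that $\cI(F)=\int x\psi^2dF$. Since $v>0$, the Cauchy--Schwarz inequality is strict in
\[
x\psi(x)^2=c\,\frac{(\int\omega_x\,dH)^2}{\int t\,\omega_x\,dH}<c\int t^{-1}\omega_x\,dH .
\]
Integrate against $\rho$ and use $\int c\rho(x)\omega_x(t)\,dx\le1$. This gives $\cI(F)<\int t^{-1}dH$. The second moment of $F$ is $1+c+v$, so $F$ is not the Marchenko--Pastur law and $\cI(F)>1$.

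Now let $\Delta\to0$. The following estimates are uniform in $H$ and in $x$ with $\rho(x)>0$. By \eqref{e:imag}, $|\zeta-1|=\sqrt c+O(\Delta)$. The real part of \eqref{e:zeta} then gives $x=1+c+2c\operatorname{Re}\{(\zeta-1)^{-1}\}+O(\Delta)$. Expanding $\omega_x$ around $t=1$, we find
\[
\frac1{\psi(x)}-1=\frac{\int(t-1)\omega_x\,dH}{\int\omega_x\,dH}=2v\operatorname{Re}\frac1{\zeta-1}+O(\Delta v)=\frac vc\bigl(x-1-c+O(\Delta)\bigr).
\]
Since $\int x\psi\,dF=\int x\,dF=1$,
\[
\cI(F)-1=\int x(\psi-1)^2dF=\frac{v^2}{c^2}\Bigl(\int x(x-1-c)^2dF+O(\Delta)\Bigr).
\]
The second and third moments of $F$ are $1+c+O(\Delta)$ and $1+3c+c^2+O(\Delta)$. The last integral is therefore $c+O(\Delta)$. \qed

\begin{proof}[Proof of Lemma \ref{l:jac}]
Put $\tilde X=X\Pi^\top$ and $\tilde X'=X'\Pi^\top$. Since $M_j(Z\Pi)=M_j(Z)\Pi$, the random term equals $\mathcal Q(\tilde X,\tilde X')$, where $\mathcal Q(A,B)=\ip A{M_j'(Z)B}$ is a bilinear form of norm at most $C^{j+1}$.

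We first compute the mean. By (B1), the $i$th term of the first sum in \eqref{e:der} contributes
\[
\ip X{S^iX'}\frac{\tr(\Phi\underline S^{j-i})}{n-1}=\mu_{j-i}\ip X{S^iX'}+O(C^{j+1}/n).
\]
The $i$th term of the second sum contributes $\ip{XX'^\top}{S^iZ\Phi Z^\top S^{j-1-i}}/(n(n-1))$, which is $O(C^{j+1}/n)$.

For the variance, note that exchanging periods $s$ and $t$ replaces $\tilde X$ by $\tilde X-\tilde Xdd^\top$, where $d=e_s-e_t$. Define $N,N'$ by $\mathcal Q(\tilde X,\cdot)=\ip N\cdot$ and $\mathcal Q(\cdot,\tilde X')=\ip{N'}\cdot$. Their Frobenius norms are at most $C^{j+1}$. The exchange alters $\mathcal Q(\tilde X,\tilde X')$ by at most
\[
|Nd||\tilde X'd|+|N'd||\tilde Xd|+C^{j+1}|\tilde Xd||\tilde X'd|\le Cn^{-\kappa/2}\bigl(|Nd|+|N'd|+C^{j+1}|\tilde Xd|\bigr).
\]
For any matrix $M$, we have $\sum_{s<t}|M(e_s-e_t)|^2\le n\|M\|_F^2$. So (B2) bounds the variance by $C^{j+1}n^{-\kappa}$.
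\end{proof}

\section*{Appendix: Technical Details}
\appendix
\section{Details on the information $\cI(F)$}

\begin{proposition}\label{p:formula}
Let $F$ and $\underline F$ be compactly supported probability measures on $[0,\infty)$. If \eqref{e:I} is finite, then $F$ has a density $\rho$ on $(0,\infty)$ and \eqref{e:formula} holds.
\end{proposition}

\begin{proof}
Put $a=|1-c|$ and $b=\min(1,c)$. Let $\nu$ be the symmetric law on $\R$ under which $s^2$ has law $F$ if $c\le1$, and law $\underline F$ if $c>1$. Write $\mathcal T(\varphi)=\iint\frac{\varphi(s)-\varphi(t)}{s-t}\,d\nu\,d\nu$. For $\varphi(s)=sf(s^2)$, symmetrization gives
\[
\cJ(f)=\frac bc\Bigl(b\,\mathcal T(\varphi)+a\int\frac{\varphi(s)}s\,d\nu\Bigr),\qquad\cV(f)=\frac bc\int\varphi^2\,d\nu .
\]
By the Riesz representation theorem, there is an odd $g\in L^2(\nu)$ with $\cI(F)=(b/c)\|g\|_2^2$ and
\[
b\,\mathcal T(\varphi)+a\int\frac{\varphi(s)}s\,d\nu=\int g\varphi\,d\nu
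\]
for all odd polynomials, and hence for all odd $\varphi\in C^1$.

For $\varphi_\epsilon(s)=s/(s^2+\epsilon)$, we have $\mathcal T(\varphi_\epsilon)=\epsilon\tau_\epsilon^2$, where $\tau_\epsilon=\int(s^2+\epsilon)^{-1}d\nu$. Thus $a\tau_\epsilon\le\|g\|_2\tau_\epsilon^{1/2}$. If $a>0$, it follows that $1/s\in L^2(\nu)$. The function $g_0=(g-a/s)/b$ therefore lies in $L^2(\nu)$. It satisfies $\mathcal T(\varphi)=\int g_0\varphi\,d\nu$ for all polynomials, as both sides vanish for even ones. If $a>0$, then also $\int s^{-1}g_0\,d\nu=\lim_{\epsilon\to0}\epsilon\tau_\epsilon^2=0$. By (B6), $\nu$ has a density $\nu'$, and
\[
\cI(F)=\frac bc\Bigl(a^2\int s^{-2}d\nu+\frac{4\pi^2b^2}3\int\nu'(s)^3ds\Bigr).
\]
Substituting $b\nu'(s)=c|s|\rho(s^2)$ gives \eqref{e:formula}.
\end{proof}

\section{Background results}\label{s:back}

Below, $\Pi$ is a uniform $n\times n$ permutation matrix, and $U\in O(p)$ and $V\in O(n)$ are Haar distributed.

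\begin{enumerate}[label=(B\arabic*)]
\item If $X$ and $X'$ have zero row sums, direct calculation gives $\E[(X\Pi)_{is}(X'\Pi)_{jt}]=(XX'^\top)_{ij}\Phi_{st}/(n-1)$.
\item For every function $\varphi$, we have $\Var\varphi(\Pi)\le\frac1{2n}\sum_\tau\E(\varphi(\Pi\tau)-\varphi(\Pi))^2$, where $\tau$ runs over all transpositions. This is the spectral gap found by \citet{DS}.
\item Let $\alpha$ have zero row and column sums, and let $\sigma^2=\|\alpha\|_F^2/(n-1)>0$. The Kolmogorov distance between $\tr(\alpha\Pi)/\sigma$ and $\cN(0,1)$ is at most $C\sum_{s,t}|\alpha_{st}|^3/(n\sigma^3)$ \citep{Bolt}.
\item The variable $\ip X{UNU^\top X'}$ has mean $\ip X{X'}\tr(N)/p$ and variance at most $C\|N\|^2\|X\|_F^2\|X'\|_F^2/p$. This follows from the usual moments on the sphere, applied column by column. For $A\ne0$, the total variation distance between $\tr(AV)$ and $\cN(0,\|A\|_F^2/n)$ is at most $2\sqrt3/(n-1)$ \citep{Meckes}.
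\item Suppose that experiments indexed by $h\in\R^k$ are locally asymptotically normal with information $\cI I_k$, $\cI>0$. Then all estimators $\bar h_n$ satisfy
\[
\sup_{\mathcal H\text{ finite}}\liminf_{n\to\infty}\max_{h\in\mathcal H}\E_h\mathcal L(\bar h_n-h)\ge\int\mathcal L\,d\cN(0,I_k/\cI).
\]
This is the H\'ajek--Le Cam theorem \citep[Section 3.11]{VW}.
\item Let $\nu$ be a compactly supported law on $\R$. Suppose that $g_0\in L^2(\nu)$ satisfies $\int g_0\varphi\,d\nu=\iint\frac{\varphi(s)-\varphi(t)}{s-t}d\nu\,d\nu$ for all polynomials $\varphi$. Then $\nu$ has a density $\nu'\in L^3$, and $\int g_0^2d\nu=\frac{4\pi^2}3\int\nu'(s)^3ds$. This is due to Voiculescu and to Belinschi and Bercovici; see \citet[Chapter 8]{MS}.
\item For $F=F^{c,H}$, the Stieltjes transforms satisfy
\[
z=-\frac1{\underline m}+c\int\frac{t\,dH(t)}{1+t\underline m},\qquad zm=-\int\frac{dH(t)}{1+t\underline m}.
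\]
They extend continuously from the upper half-plane to $\R\setminus\{0\}$, and $\operatorname{Im}\underline m=c\operatorname{Im}m=\pi c\rho$ on $(0,\infty)$ \citep{SC}.
\end{enumerate}

\end{document}
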